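# Freeze to Personalize: A Sharp Threshold for Federated Learning with Layer-wise Masking Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking vectors let weak devices join federated learning (FL) by freezing some layers, and existing analyses treat them as a cost. In this paper, we ask when masking improves the model obtained after fine-tuning. We study PerFedMask (Setayesh et al., 2023) with a small learning rate on linear networks with $r$ outputs, where the tasks are sign-symmetric and share a $k$-dimensional subspace of $\mathbb R^D$. Let $c_j$ be the number of devices that train layer $j$. For two trainable layers, we prove convergence and find a sharp threshold. If $c_2/c_1>k/r$, fine-tuning the network recovers a new task from $k$ samples. Otherwise, it needs $\Omega(D)$ samples. For isotropic tasks, the same threshold governs the growth phase of training at every depth. Consequently, freezing the first layer on most devices can succeed where both unmasked training and the masks that minimize PerFedMask's bias term fail.

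## 1 Introduction

In personalized FL, devices train a common model and then adapt it to their own data. FedBABU (Oh et al., 2022) keeps the head of the network fixed during training and fine-tunes afterwards. PerFedMask (Setayesh et al., 2023) extends this approach to devices with unequal resources. Each device trains a fixed set of layers, and the server averages each layer over the devices that train it.

The masks in PerFedMask are chosen to minimize a bias term in a convergence bound. This term concerns the model before fine-tuning, and it vanishes when nothing is masked. However, the algorithm is judged after fine-tuning, and the two criteria need not agree. In Table 4 of that paper, lowering the fraction of unmasked devices from 1 to 0.4 reduces the accuracy before fine-tuning from 34.73 to 32.31, yet raises the final accuracy from 73.76 to 74.33. One comparison is not conclusive, but it suggests a question: *Can freezing layers make the global model easier to personalize than training all of them, and if so, which masks do this?*

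We answer this question for linear networks. In our setting, all the masks considered give the same, optimal, loss before fine-tuning. What they change is how the model responds to new data. Our results are as follows. (1) For two layers and tasks with a general covariance, we determine the limit of PerFedMask through an approximate conservation law for determinants. The law gives a sharp threshold between $k$ and $\Omega(D)$ fine-tuning samples. (2) For any depth and isotropic tasks, we show that the same ratio $c_2/c_1$ decides whether the growth phase succeeds from every initial scale. (3) We show that masks above the threshold must have a large bias term when $k\gg r$.

## 2 Related Work

**FL Algorithms with Masking Vectors.** Setayesh et al. (2023), Zhou et al. (2023), and Dabaja & El-Azouzi (2026) bound the optimization error of masked training. In these bounds, masking appears as a penalty. They do not address the number of samples needed for fine-tuning.

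**Representation Learning by Local Updates.** Collins et al. (2022) proved that FedAvg learns the shared subspace in a two-layer linear network with one output and width $k$. They allow a nonzero task mean and partial participation, which we do not. Their initialization already has a first layer of size $\eta^{-1/2}$, where $\eta$ is the learning rate, and a small second layer. We determine when training creates such an imbalance from weights of order one. Saunshi et al. (2020) proved that Reptile learns the direction of two tasks $\pm\theta$, starting from a zero second layer. Yüksel et al. (2024) treated first-order ANIL with centered isotropic tasks in overparameterized networks. These two works adapt only the last layer, and none of the three considers masks.

**Related Techniques.** The second-order expansion of averaged local updates is due to Nichol et al. (2018). Quadratic conservation laws of gradient flow (Du et al., 2018) are known to control feature learning through layer scales and learning rates (Kunin et al., 2024). Our invariant is a different one, and it depends on the task dimension. We also use a relative entropy Lyapunov function in the manner of Horn & Jackson (1972), Łojasiewicz's method for bounding the length of a trajectory, and the linearization argument of Chizat et al. (2019).

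## 3 Problem Setting

There are $N$ devices. Device $n$ has inputs $x\sim\mathcal N(0,I_D)$ and labels $\Theta_nx$, where $\Theta_n\in\mathbb R^{r\times D}$. The rows of all the tasks span a subspace $\mathcal S$ of dimension $k\ge1$, with orthogonal projector $\Pi$. The network computes $x\mapsto Xx$, where
$$X=\Phi W_J\cdots W_1,\qquad J\ge2 .$$
All hidden layers have width $D+r$, and the head $\Phi$ is frozen during training. The loss of device $n$ is $\frac12\|X-\Theta_n\|_F^2$. We write $H_j=\Phi W_J\cdots W_{j+1}$ and $F_j=W_{j-1}\cdots W_1$.

**Masking Vectors.** Device $n$ trains a nonempty set of layers $M_n$. In every communication round, it starts from the global model and performs $\tau\ge2$ exact gradient steps
$$W_j\leftarrow W_j+\eta H_j^\top(\Theta_n-X)F_j^\top,\qquad j\in M_n. \tag{1}$$
The server then averages layer $j$ over the $c_j$ devices that train it. Let $c_{lj}$ count the devices that train both $l$ and $j$. The key quantities are
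$$\rho_l=\frac{r\,c_{l+1}}{k\,c_l},\qquad l=1,\dots,J-1. \tag{2}$$

**Model Personalization.** A new device has a task $\Theta$ with rows in $\mathcal S$. It holds $s\le D$ independent Gaussian inputs, the columns of $Z$, and labels $Y=\Theta Z$. As in PerFedMask, it fine-tunes all the layers and the head, using gradient descent on $\frac1{2s}\|XZ-Y\|_F^2$.

To first order, a step on layer $j$ changes $X$ through the kernel
$$\mathcal K_j(R)=P_jRQ_j,\qquad P_j=H_jH_j^\top,\quad Q_j=F_j^\top F_j .$$
The head counts as layer $J+1$, with $H_{J+1}=I_r$.

We say that a sequence of global models *has preconditioner $G$* if there are scale factors $\Lambda$ with the following property. For all fixed $Z$, $Y$, $h$, and $\ell$, the predictor after $\ell$ fine-tuning steps of size $h/\Lambda$ converges to the $\ell$-th iterate of
$$X\leftarrow X+\frac hs(Y-XZ)Z^\top G,\qquad\text{started at }X=0. \tag{3}$$
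Thus $G=\Pi$ is regression with $\mathcal S$ known. In contrast, $G=I$ is what the device would do if it trained a linear model alone.

## 4 Theoretical Results on the Personalization of the Global Model

We use the following assumptions. The first one makes capability independent of data and removes the component common to all tasks.

**Assumption 1.** *For each mask in use, the devices with that mask have the same empirical task distribution. This distribution is invariant under $\Theta\mapsto-\Theta$. Some devices train all layers.*

Expectations over $\Theta$ refer to this distribution.

**Assumption 2.** *Initially, $W_j$ is $\sigma_j>0$ times a matrix with orthonormal columns, $\Phi$ has orthonormal rows, and $X=0$.*

Our first lemma shows that the training loss cannot distinguish between masks. The second translates preconditioners into sample sizes.

**Lemma 1.** *Under Assumptions 1–2, the global model satisfies $X=0$ in every round. Hence, it always minimizes the average loss of the devices.*

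**Lemma 2.** *If $G=\Pi$ and $s\ge k$, then almost surely (3) converges to $\Theta$ for all small enough $h$. If $G=I+v\Pi$ with $v\ge0$, then for any choice of $h$ and $\ell$, the iterate satisfies*
$$\mathbb E_Z\|X-\Theta\|_F^2\ge\Big(1-(1+v)^2\frac sD\Big)\|\Theta\|_F^2 .$$

For two layers, we only need that the tasks do not split into orthogonal subproblems.

**Assumption 3.** *If symmetric operators $S_1$ on $\mathbb R^r$ and $S_2$ on $\mathcal S$ satisfy $S_1\Theta=\Theta S_2$ on $\mathcal S$ for every task, then both are the same multiple of the identity.*

This holds automatically when $r=1$. It also holds when the tasks span all matrices with rows in $\mathcal S$. Below, the tasks, the masks, $\tau$, and the $\sigma_j$ are fixed as $\eta\to0$.

**Theorem 1.** *Let $J=2$ and let Assumptions 1–3 hold. For every small enough $\eta$, the global model converges. Its limit satisfies $\eta P_1=pI$ and $\eta Q_2=q\Pi+\eta\sigma_1^2(I-\Pi)$, where*
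$$p+q=1,\qquad \frac{q}{\eta\sigma_1^2}=(1+o(1))\Big(\frac{p}{\eta\sigma_2^2}\Big)^{\rho_1}. \tag{4}$$
*These statements are uniform in $D$. Moreover, suppose that training lasts $T(\eta)\le\infty$ rounds, with $\eta^2T/\log^2(1/\eta)\to\infty$. As $\eta\to0$, the trained models have preconditioner*
$$G=\begin{cases}\Pi,&c_2/c_1>k/r,\\ I+\sigma_1^2(1+\sigma_2^{-2})\Pi,&c_2/c_1=k/r,\\ I,&c_2/c_1<k/r.\end{cases}$$

**Remark 1.** *Local updates enlarge two kernels until their sum on $\mathcal S$ reaches $1/\eta$. The kernel of the first layer treats all inputs alike, while that of the second layer favors $\mathcal S$. Their competition is decided by*
$$c_2\log\det P_1-c_1\log\det Q_2,$$
*which changes by $o(1)$ over the entire run. The first determinant spreads its growth over $r$ directions and the second over $k$. For $J=2$, the updates of the masked devices cancel, so these devices act only through the normalization at the server. Layer-wise server learning rates would have the same effect.*

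In deeper networks, masked devices may train several layers, and their updates no longer cancel. We treat this case for isotropic tasks.

**Assumption 4.** *For some $\lambda>0$, we have $\mathbb E\,\Theta^\top\Theta=\frac\lambda k\Pi$ and $\mathbb E\,\Theta\Theta^\top=\frac\lambda rI_r$.*

**Theorem 2.** *Let $J\ge2$ and let Assumptions 1, 2, and 4 hold. There is $\zeta^*\in(0,\infty]$ such that, for each $\zeta<\zeta^*$, the global model in round $\lfloor\zeta/\eta^2\rfloor$ has a limit as $\eta\to0$. In this limit, $\mathcal K_j$ acts on matrices with rows in $\mathcal S$ as a scalar $K_j$. As $\zeta\uparrow\zeta^*$, the sum $K=K_1+\dots+K_J$ tends to infinity, and the following hold.*

*(a) If $c_2/c_1>k/r$, the preconditioner is $\Pi$, for all initial scales and however the other layers are masked.*

*(b) If $c_2/c_1<k/r$, then for any $\sigma_2,\dots,\sigma_J$ and all small enough $\sigma_1$, the preconditioner is $I$. If every $\rho_l<1$, this holds for all initial scales.*

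*(c) If $c_j(r/k)^j$ strictly increases up to $j=j^*$ and strictly decreases afterwards, then $K_{j^*}/K\to1$.*

Theorem 2 describes the growth phase of the kernel. Unlike Theorem 1, it makes no claim about later rounds. Lemmas 1 and 2 and Theorems 1 and 2 are proved in Appendices A–D, in that order.

**Remark 2.** *The failures above concern fine-tuning of the whole network. Fine-tuning only the head of the limit in Theorem 1 is exactly (3), with $G$ proportional to $I+v\Pi$ and $1+v=q/(\eta\sigma_1^2)=O(\eta^{-\rho_1})$. This can help, but only at a price. Without masking, Lemma 2 shows that halving the error requires $\eta=O\big((s/D)^{k/(2r)}\big)$.*

## 5 Our Proposed Masking Rule

The theorems suggest a simple rule: *let fewer than $rc_2/k$ devices train the first layer*, while keeping a representative group of unmasked devices. Applying the rule to a given assignment only freezes more parameters, so no computational budget is violated.

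For example, let $k>r$, let a fraction $\nu$ of the devices train everything, and let the others freeze only the first layer. Then $\rho_1=r/(k\nu)$, and $\rho_l=r/k<1$ for $l\ge2$. At every depth and every initial scale, Theorem 2 gives $G=\Pi$ if $\nu<r/k$ and $G=I$ if $\nu>r/k$. FedBABU is the case $\nu=1$.

We now compare the rule with the bias term $\mathcal B$ of Setayesh et al. (2023). Let $d_w$ be the number of parameters in $W_1,\dots,W_J$. Since every layer is trained, their term equals
$$\mathcal B=d_w\Big(\sum_{n=1}^N\gamma_n-1\Big),\qquad\gamma_n=\max_{j\in M_n}\frac1{c_j}.$$
The devices that train layer 1 contribute at least $1$ to the sum. Those that train layer 2 but not layer 1 contribute at least $1-c_{12}/c_2\ge1-c_1/c_2$. Therefore, at any depth,
$$c_2/c_1>k/r\quad\Longrightarrow\quad\mathcal B>d_w(1-r/k). \tag{5}$$

For $J=2$, counting the less covered layer first gives the exact value $\mathcal B=d_w(1-c_{12}/\max\{c_1,c_2\})$. Suppose that $\nu N$ devices train both layers and each remaining device trains one. Then $\mathcal B$ is minimized by an even split, which has the same ratio $c_2/c_1=1$ as unmasked training. Freezing the first layer on all weak devices *maximizes* $\mathcal B$. Table 1 shows the consequence.

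Table 1: Conclusions of Theorem 1 and Lemma 2 for $J=2$, $r=1$, and $k=4$. The masked designs have $\nu=0.2$.

| Design | $\mathcal B/d_w$ | $c_2/c_1$ | $G$ | Fine-tuning samples |
|---|---|---|---|---|
| No masking | 0 | 1 | $I$ | at least $D/2$ to halve the error |
| Minimum bias | 2/3 | 1 | $I$ | at least $D/2$ to halve the error |
| Weak devices freeze layer 2 | 4/5 | 1/5 | $I$ | at least $D/2$ to halve the error |
| Weak devices freeze layer 1 | 4/5 | 5 | $\Pi$ | 4 for exact recovery |

## 6 Conclusion

We showed that layer-wise masks can reduce the sample complexity of personalization from $\Omega(D)$ to $k$, and we located the threshold at $c_2/c_1=k/r$. The benefit is invisible to the training loss, and minimizing the bias term can remove it. Our results concern linear networks with symmetric tasks, exact gradients, and full participation. We have not tested the rule on nonlinear networks. Nonzero task means, and deep networks beyond the growth phase, are left for future work.

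## A Proof of Lemma 1

Orthogonal changes of basis in the hidden layers commute with training and fine-tuning. By Assumption 2, we can choose bases in which
$$\Phi=\begin{pmatrix}0&I_r\end{pmatrix},\qquad W_1=\begin{pmatrix}a_1\\ g_1\end{pmatrix},\qquad W_j=\begin{pmatrix}a_j&e_j\\ g_j&b_j\end{pmatrix}\quad(j\ge2),$$
with initial values $a_j=\sigma_jI_D$, $b_j=\sigma_jI_r$, $g_j=0$, and $e_j=0$. Call a model *block diagonal* if all $g_j$ and $e_j$ vanish. Such a model has $X=0$.

Negating all $g_j$ and $e_j$ is an isometry of each layer, and it negates $X$. Starting from a block diagonal model, it therefore maps the local trajectory for $\Theta$ to the one for $-\Theta$ under the same mask. By Assumption 1, the off-diagonal blocks cancel at the server. Hence, the global model stays block diagonal. Since the tasks have mean zero, $X=0$ minimizes the average loss. ∎

We record one further invariance. Initially, all layers respect the splitting of the hidden space into $\mathcal S^\perp$ and $\mathcal S\oplus\mathbb R^r$. While this holds, $H_j$ and $\Theta_n-X$ vanish on $\mathcal S^\perp$, so (1) changes no row or column in $\mathcal S^\perp$. Thus $a_j=\sigma_jI$ on $\mathcal S^\perp$ forever. When analyzing training, we may take $D=k$, and the resulting constants do not depend on $D$.

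## B Proof of Lemma 2 and Linearization of Fine-Tuning

If $G=\Pi$, the rows of $X-\Theta$ stay in $\mathcal S$. Each step multiplies this matrix on the right by $I-\frac hs\Pi ZZ^\top\Pi$. For $s\ge k$, the matrix $\Pi ZZ^\top\Pi$ is almost surely positive definite on $\mathcal S$. This proves the first claim.

If $G=I+v\Pi$, each row of $X$ is $(Gz)^\top$ for some $z$ in the column space of $Z$. Let $\Pi_Z$ project onto this space, and let $\theta\in\mathcal S$ be the corresponding row of $\Theta$. Since $\|z\|\le\|Gz\|$,
$$\langle\theta,Gz\rangle=(1+v)\langle\Pi_Z\theta,z\rangle\le(1+v)\|\Pi_Z\theta\|\,\|Gz\|.$$
Hence $\|\theta-Gz\|^2\ge\|\theta\|^2-(1+v)^2\|\Pi_Z\theta\|^2$. Rotational invariance gives $\mathbb E\|\Pi_Z\theta\|^2=\frac sD\|\theta\|^2$. Summing over the rows completes the proof. ∎

The next lemma identifies the preconditioner in both theorems.

**Lemma 3.** *Consider a sequence of models with $X=0$, and numbers $\Lambda\to\infty$. Suppose that $\Lambda^{-1}\sum_{j=1}^{J+1}\mathcal K_j$ converges to $R\mapsto RG$. Suppose also that, for each $i\ge2$, the $i$-th derivative of $X$ with respect to the parameters is $O(\Lambda^{(i-1)/2})$ at these models. Then the sequence has preconditioner $G$.*

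*Proof.* Write the displacement of the parameters as $\xi/\sqrt\Lambda$. Fine-tuning is then gradient descent on $\xi$ with step size $h$. We have $X=\mathcal J\xi+\mathcal E(\xi)$, where $\mathcal J\mathcal J^*=\Lambda^{-1}\sum_j\mathcal K_j$ and $\mathcal E$ is a polynomial of degree at most $J+1$ with coefficients $O(\Lambda^{-1/2})$. By induction, $\xi$ stays bounded for any fixed number of steps. Each step therefore changes $X$ by
$$\tfrac hs\,\mathcal J\mathcal J^*\big((Y-XZ)Z^\top\big)+O(\Lambda^{-1/2}).$$
Passing to the limit gives (3). ∎

## C Proof of Theorem 1

We restrict to $\mathcal S$ and put $U=\Phi W_2$ and $W=W_1$. The other rows of $W_2$ never change. Define
$$P=\eta UU^\top,\qquad Q=\eta W^\top W,\qquad\mathcal Y(R)=R-PR-RQ,\qquad y=\|\mathcal Y\|_{\rm op}.$$
The operator $\mathcal Y$ is self-adjoint, with eigenvalues $1-\lambda_i(P)-\lambda_j(Q)$. Let $\alpha=c_{12}/c_1$, $\beta=c_{12}/c_2$, and $L=\log(1/\eta)$. The notation $\tilde O$ hides fixed powers of $L$. All constants are independent of $\eta$ and of the round. In Steps 1 and 2, we assume that $P$ and $Q$ are positive definite with norms at most $L^2$.

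**Step 1: One communication round.** Consider a device that trains both layers. Index its local iterates by $i=0,\dots,\tau$, and let $R_i=\Theta-X_i$. From (1),
$$\begin{aligned}
R_{i+1}&=R_i-P^{(i)}R_i-R_iQ^{(i)}-\eta^2R_iX_i^\top R_i,\\
P^{(i+1)}&=P^{(i)}+\eta^2\big(R_iX_i^\top+X_iR_i^\top+R_iQ^{(i)}R_i^\top\big),\\
Q^{(i+1)}&=Q^{(i)}+\eta^2\big(R_i^\top X_i+X_i^\top R_i+R_i^\top P^{(i)}R_i\big).
\end{aligned}$$
Since $X_0=0$, we have $R_0=\Theta$ and $R_1=\mathcal Y\Theta$ exactly. By induction, $P^{(i)}-P$ and $Q^{(i)}-Q$ are $\tilde O(\eta^2)$, and for $i\ge1$,
$$R_i=\tilde O(y),\qquad R_i=\mathcal Y^i\Theta+\tilde O(\eta^2y).$$

Local step $i$ multiplies $(U^\top\ \ W)$ on the right by
$$I+\eta\begin{pmatrix}0&R_i\\R_i^\top&0\end{pmatrix}.$$
Expand the product of these $\tau$ factors. By Appendix A, every $R_i$ is odd in $\Theta$, so the terms of odd degree average to zero. The terms of even degree are block diagonal. Those of degree at least four contain some $R_i$ with $i\ge1$, and are $\tilde O(\eta^4y)$. The averaged product is therefore $\operatorname{diag}(I+A,I+B)$, where
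$$\begin{aligned}
A&=\eta^2\sum_{0\le i<j<\tau}\mathbb E\,(\mathcal Y^i\Theta)(\mathcal Y^j\Theta)^\top+\tilde O(\eta^4y),\\
B&=\eta^2\sum_{0\le i<j<\tau}\mathbb E\,(\mathcal Y^i\Theta)^\top(\mathcal Y^j\Theta)+\tilde O(\eta^4y).
\end{aligned}\tag{6}$$

The update of a device that trains one layer is linear in $\Theta$, so it averages to zero. Writing $+$ for the next round, we obtain
$$(U^+)^\top=U^\top(I+\beta A),\qquad W^+=W(I+\alpha B). \tag{7}$$
Both $A$ and $B$ are $\tilde O(\eta^2y)$, and $y=\tilde O(1)$. Thus $P^+$ and $Q^+$ are positive definite, and
$$\begin{aligned}
\operatorname{tr}P^+-\operatorname{tr}P&=2\beta\operatorname{tr}(PA)+\tilde O(\eta^4y^2),\\
\log\det P^+-\log\det P&=2\beta\operatorname{tr}A+\tilde O(\eta^4y^2).
\end{aligned}\tag{8}$$
The same holds for $(Q,\alpha,B)$. The two leading terms in (6) have equal traces. Consequently,
$$\Gamma=\beta^{-1}\log\det P-\alpha^{-1}\log\det Q\quad\text{satisfies}\quad\Gamma^+-\Gamma=\tilde O(\eta^4y). \tag{9}$$

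**Step 2: A Lyapunov function.** For $x>0$ and $0<p<1$, let $\phi(x,p)=x-p-p\log(x/p)$. The inequality $\log z\le z-1$ gives
$$(\sqrt x-\sqrt p)^2\le\phi(x,p)\le(x-p)\log(x/p). \tag{10}$$
Define
$$V=\min_{p+q=1,\ p,q>0}\Big[\frac1\beta\sum_i\phi(\lambda_i(P),p)+\frac1\alpha\sum_j\phi(\lambda_j(Q),q)\Big].$$
The bracket is strictly convex in $p$, and its derivative runs from $-\infty$ to $\infty$. From now on, $(p,q)$ denotes the minimizer. It is characterized by
$$\beta^{-1}\log\det(P/p)=\alpha^{-1}\log\det(Q/q), \tag{11}$$
or equivalently by
$$\frac r\beta\log p-\frac k\alpha\log q=\Gamma. \tag{12}$$

For all $i,j$, we have $|(\lambda_i(P)-p)+(\lambda_j(Q)-q)|\le y$. By (11), there are $i,j$ for which the two summands are both nonnegative or both nonpositive. Each of these two is then at most $y$ in absolute value. Pairing them with the other eigenvalues gives
$$\|P-pI\|\le2y,\qquad\|Q-qI\|\le2y. \tag{13}$$

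Use $(p,q)$ as a candidate in the minimum defining $V^+$. By (8),
$$V^+-V\le2\operatorname{tr}((P-pI)A)+2\operatorname{tr}((Q-qI)B)+\tilde O(\eta^4y^2).$$
Since $(P-pI)R+R(Q-qI)=-\mathcal YR$, equations (6) and (13) yield
$$V^+-V\le-2\eta^2\,\mathbb E\langle\Theta,\psi(\mathcal Y)\Theta\rangle+\tilde O(\eta^4y^2),$$
where
$$\psi(z)=\sum_{0\le i<j<\tau}z^{i+j+1}=z^2\,\frac{(1-z^\tau)(1-z^{\tau-1})}{(1-z)(1-z^2)}.$$
One of $\tau$ and $\tau-1$ is even and the other is odd. On the real line, the polynomial $(1-z^m)/(1-z^2)$ is at least $1$ for even $m\ge2$, and $(1-z^m)/(1-z)$ is at least $1/2$ for odd $m$. Hence $\psi(z)\ge z^2/2$.

By Assumption 3, $(\mathbb E\|S_1\Theta-\Theta S_2\|_F^2)^{1/2}$ is a norm on pairs of symmetric matrices modulo multiples of $(I,I)$. The operator norm of $R\mapsto S_1R-RS_2$ is a seminorm on the same finite-dimensional space. Taking $(S_1,S_2)=(I-P,Q)$, we get $\mathbb E\|\mathcal Y\Theta\|_F^2\ge\mu y^2$ for a constant $\mu>0$. For small $\eta$, it follows that
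$$V^+\le V-\tfrac\mu2\eta^2y^2. \tag{14}$$

Initially, the candidate $p=1/2$ gives $V_0=O(L)$. By (10), $V\le V_0$ implies $\|P\|,\|Q\|=O(L)\le L^2$. By induction, Steps 1 and 2 apply in every round.

**Step 3: The total change of $\Gamma$.** We have $\Gamma_0=O(L)$. Suppose that $|\Gamma_t-\Gamma_0|\le1$ in all rounds $t\le t_1$, and consider one such round. One of $p,q$ is at least $1/2$, so (12) gives $|\log p|,|\log q|=O(L)$.

Let $-e$ be the common value in (11). Then
$$V=\beta^{-1}(\operatorname{tr}P-rp)+\alpha^{-1}(\operatorname{tr}Q-kq)+e,$$
so $e\le V+O(1)=O(L)$. The numbers $\log(\lambda_i(P)/p)$ are each at most $O(L)$, and their sum $-\beta e$ is at least $-O(L)$. Thus each has absolute value $O(L)$. The same is true for $Q$. In particular, $p$, $q$, and all the eigenvalues are bounded below by a fixed power of $\eta$.

Combining these facts with (10) and (13), we find a constant $C$ such that
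$$V\le CLy\qquad\text{and}\qquad V\le\eta^{-C}y^2. \tag{15}$$
If $y>0$, then $V>0$ and $1/y\le w(V)$, where $w(x)=\min\{CL/x,(\eta^Cx)^{-1/2}\}$ is decreasing. By (14),
$$\sum_{t\le t_1}\eta^2y_t\le\frac2\mu\sum_{t\le t_1}\int_{V_{t+1}}^{V_t}w(x)\,dx\le\frac2\mu\int_0^{V_0}w(x)\,dx=O(L^2). \tag{16}$$
For the last estimate, split the integral at $x=\eta^C$. Now (9) gives $|\Gamma_{t_1+1}-\Gamma_0|=\tilde O(\eta^2)\le1$. By induction, (16) holds for the infinite sum, and $\Gamma_t-\Gamma_0=\tilde O(\eta^2)$ uniformly in $t$.

**Step 4: The limit.** By (7) and (16), $U$ and $W$ converge and $y_t\to0$. By (13), the limits of $P$ and $Q$ are $pI$ and $qI$. We have
$$\Gamma_0=\frac r\beta\log(\eta\sigma_2^2)-\frac k\alpha\log(\eta\sigma_1^2),\qquad\frac{r\alpha}{k\beta}=\rho_1 .$$
Hence (12) gives (4), both in the limit and uniformly for the minimizers $(p_t,q_t)$ of all rounds.

The first bound in (15) and (14) give $V_{t+1}\le V_t-c\eta^2V_t^2/L^2$ for a constant $c>0$. Thus $V_T=O(L^2/(\eta^2T))\to0$. By (10), both $P-p_TI$ and $Q-q_TI$ tend to zero in round $T$. Equation (4) can be written as
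$$1-p_T=(1+o(1))\,\sigma_1^2\sigma_2^{-2\rho_1}\,\eta^{1-\rho_1}p_T^{\rho_1}.$$
So $p_T\to\bar p$, where $\bar p=0$ if $\rho_1>1$, $\bar p=1$ if $\rho_1<1$, and $\bar p=\sigma_2^2/(\sigma_1^2+\sigma_2^2)$ if $\rho_1=1$.

We return to $\mathbb R^D$. The block $a_2=\sigma_2I$ never changes, so $Q_3=\sigma_2^2Q_2$. Therefore,
$$\eta(\mathcal K_1+\mathcal K_2+\mathcal K_3)(R)\to R\big(\bar pI+(1+\sigma_2^2)(1-\bar p)\Pi\big).$$
Both $W_1$ and $W_2$ have norm $O(\eta^{-1/2})$. The second derivative of $X$ is thus $O(\eta^{-1/2})$, and the third is $O(1)$. Lemma 3, with $\Lambda$ a suitable constant multiple of $1/\eta$, gives the three preconditioners. ∎

## D Proof of Theorem 2

**Step 1: The limiting dynamics.** We use the blocks of Appendix A, restricted to $\mathcal S$. Let $\bar H_j=b_J\cdots b_{j+1}$ and $\bar F_j=a_{j-1}\cdots a_1$. Expanding the product of the layers gives
$$X=\sum_{j=1}^J\bar H_jg_j\bar F_j+\text{terms with at least three off-diagonal blocks}.$$

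Start a round from a block diagonal model in a fixed bounded set. During the round, all parameters move by $O(\eta)$. After $i$ local steps with mask $M$, we therefore have
$$g_j=i\eta\,\bar H_j^\top\Theta\bar F_j^\top+O(\eta^2)\quad\text{for }j\in M,$$
and $g_j=0$ otherwise. For $l\in M$, the next step changes $a_l$ by
$$\eta\nabla_{a_l}\sum_{j\in M}\langle\bar H_j^\top\Theta\bar F_j^\top,g_j\rangle+O(\eta^3)=\frac{i\eta^2}2\nabla_{a_l}\sum_{j\in M}\|\bar H_j^\top\Theta\bar F_j^\top\|_F^2+O(\eta^3),$$
where $g_j$ is held fixed on the left. Summing over $i$ and aggregating gives
$$a_l^+=a_l+\frac{\tau(\tau-1)}4\eta^2\sum_j\frac{c_{lj}}{c_l}\nabla_{a_l}\mathbb E\|\bar H_j^\top\Theta\bar F_j^\top\|_F^2+O(\eta^3). \tag{17}$$
The same formula holds for $b_l$.

This is Euler's method for a polynomial differential equation, with step $\eta^2$ and an error of $O(\eta^3)$ per step. Let $[0,\zeta^*)$ be the maximal interval of existence of its solution. By the discrete Gronwall inequality, the iterates converge to this solution on every compact subinterval.

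Suppose that all blocks are scalar matrices. Put $A_l=a_l^2$ and $B_l=b_l^2$, so that
$$K_j=A_1\cdots A_{j-1}B_{j+1}\cdots B_J .$$
By Assumption 4, the gradient in (17) is $2\lambda K_jI/(ka_l)$ for $j>l$, and zero otherwise. The gradient with respect to $b_l$ is $2\lambda K_jI/(rb_l)$ for $j<l$, and zero otherwise. Hence, the solution stays scalar and $A_J=\sigma_J^2$. After rescaling time by $\tau(\tau-1)\lambda$, we have, for $1\le l<J$,
$$kc_l\dot A_l=\sum_{j>l}c_{lj}K_j,\qquad rc_{l+1}\dot B_{l+1}=\sum_{j\le l}c_{j,l+1}K_j. \tag{18}$$

**Step 2: Comparison of adjacent layers.** All variables in (18) increase. Let $u=1+\int K$, with the integral taken from time zero. Since $1\le c_{lj}\le N$, the sum $A_l+B_{l+1}$ lies between two positive constant multiples of $u$. If $u$ were bounded, the solution would exist for all time, and $K\ge K(0)>0$ would give a contradiction. Thus
$$A_l+B_{l+1}\to\infty\quad\text{for every }l<J.$$
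Since $K_1+K_2$ is at least a constant times $A_1+B_2$, we also have $K\to\infty$.

Let $\chi_l=K_{l+1}/K_l=A_l/B_{l+1}$. Because $K_{l+1}/A_l=K_l/B_{l+1}$, dividing the equations in (18) gives
$$\frac{d\log A_l}{d\log B_{l+1}}=\rho_l\,\frac{1+\epsilon_l^+}{1+\epsilon_l^-}, \tag{19}$$
where
$$\epsilon_l^+=\sum_{j>l+1}\frac{c_{lj}K_j}{c_{l,l+1}K_{l+1}},\qquad\epsilon_l^-=\sum_{j<l}\frac{c_{j,l+1}K_j}{c_{l,l+1}K_l}.$$

We claim that $\rho_1,\dots,\rho_l>1$ implies $\chi_1,\dots,\chi_l\to\infty$. We have $\epsilon_1^-=0$, and for $l>1$ the induction hypothesis gives $\epsilon_l^-\to0$. So the right-hand side of (19) eventually exceeds some $\rho'>1$. Integration gives $B_{l+1}=O(A_l^{1/\rho'})$. Since $A_l+B_{l+1}\to\infty$, we get $A_l\to\infty$ and $\chi_l\to\infty$, as claimed.

Similarly, $\rho_l,\dots,\rho_{J-1}<1$ implies $\chi_l,\dots,\chi_{J-1}\to0$. Here the induction runs downwards from $\epsilon_{J-1}^+=0$. At each stage $\epsilon_l^+\to0$, so $A_l=O(B_{l+1}^{\rho'})$ for some $\rho'<1$.

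The ratio of consecutive terms of $c_j(r/k)^j$ is $\rho_j$. The two claims therefore prove (c). They also show that $K_1/K\to0$ if $\rho_1>1$, and that $K_1/K\to1$ if every $\rho_l<1$.

**Step 3: A small first layer.** Suppose only that $\rho_1<1$. We show that $K_1/K\to1$ when $\sigma_1$ is small. In this step, constants depend on neither $\sigma_1$ nor the number $\delta\in(0,1)$ chosen below.

Consider the maximal initial interval on which $K-K_1\le\delta K_1$. For small $\sigma_1$, the inequality is strict at time zero. On this interval, (18) gives
$$\frac{dA_l}{du}\le C\delta,\qquad\frac1C\le\frac{dB_{l+1}}{du}\le C .$$
So every $B_{l+1}$ is comparable to $u$, and $\chi_l=O(\delta+1/B_2)$ for $l\ge2$. It follows that $\epsilon_1^+=O(\delta+1/B_2)$.

Put $\kappa=(1-\rho_1)/2$. For a small enough fixed $\delta$, equation (19) gives
$$\frac{d\log\chi_1}{d\log B_2}\le-\kappa+O(1/B_2).$$
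Integrating from $\chi_1(0)=\sigma_1^2/\sigma_2^2$, we obtain $\chi_1=O(\sigma_1^2B_2^{-\kappa})$. The other $\chi_l$ are bounded, so
$$(K-K_1)/K_1=O(\sigma_1^2u^{-\kappa}).$$
For small $\sigma_1$, this is at most $\delta/2$. The interval is therefore the whole interval of existence, and $K_1/K\to1$.

**Step 4: The preconditioner.** We return to $\mathbb R^D$. The head has $K_{J+1}=A_1\cdots A_J=\sigma_J^2K_J$. On matrices with rows in $\mathcal S$, the total kernel is the scalar $\Lambda=K+K_{J+1}$. On matrices with rows in $\mathcal S^\perp$, each $A_l$ is replaced by $\sigma_l^2$, so the total kernel is the scalar $K_1(1+O(1/B_2))$.

If $K_1/K\to0$, the kernel divided by $\Lambda$ tends to $R\mapsto R\Pi$. If $K_1/K\to1$, then $\chi_1\to0$ and $B_2\to\infty$, so it tends to the identity.

It remains to check the derivative bound in Lemma 3. Since $X$ is linear in each layer, we only need derivatives in distinct layers $j_1<\dots<j_i\le J+1$, with $i\ge2$. Such a derivative is bounded by $\|F_{j_1}\|\,\|H_{j_i}\|$ times the norms of the $i-1$ products of layers lying strictly between consecutive indices.

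Each of these $i-1$ norms is a product of $a_l$'s or a product of $b_l$'s. Multiplied by $\|F_{j_1}\|\,\|H_{j_i}\|$, it forms a subproduct of $\sqrt{K_{j_i}}$ in the first case and of $\sqrt{K_{j_1}}$ in the second. All factors are at least $\min_j\sigma_j$, so every such subproduct is $O(\sqrt\Lambda)$. We apply this bound to one of the norms together with the two end factors, and then to each of the remaining $i-2$ norms alone. The derivative is thus $O(\Lambda^{(i-1)/2})$, and Lemma 3 proves (a) and (b). ∎
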